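\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Irregularity as a No-Gap Condition in Analytic Impulsive Control: Rough Paths and Cantor Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The impulsive extension of a control-affine problem with endpoint constraints may have a smaller infimum than the problem itself. Such a gap is usually excluded by checking normality. We give a criterion of a different kind, for real-analytic systems with controls in $\R^m$ and no state constraints: a sufficiently irregular control cannot produce a gap. For one input, every extended process of bounded variation with a Cantor part can be replaced by an ordinary process that is arbitrarily $L^1$-close, has the same endpoint, and uses no more energy. A gap therefore requires a jump, whatever the target and the cost. The same holds for any number of inputs unless the process is strictly singular, and so it holds for fully actuated mechanical systems. When there is no energy bound, we also extend the problem to geometric rough paths. Higher-order normality then excludes gaps in the $q$-variation topology for every $q\ge1$. For analytic systems, so does irregularity of the control on one closed set, which may have measure zero. In particular, for one input, the graph of a rough control with a gap is covered by countably many Lipschitz graphs and vertical lines. Examples show that a process without jumps can have a gap if the system is only $C^\infty$, if it is polynomial with two inputs, or if the variation is unbounded.
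\end{abstract}

\end{frontmatter}

\section{Introduction}

A control-affine problem with unbounded controls often has no minimizer, because minimizing sequences concentrate the control on shorter and shorter time intervals. The classical remedy is graph completion \cite{BR}, in which the state may move while the clock is stopped. In the presence of endpoint constraints, the extended problem can have a strictly smaller infimum than the original one. This is called an \emph{infimum gap}.

Since the work of Warga \cite{W}, the main tool against this phenomenon has been the implication
\begin{equation}\label{warga}
\textit{a process at which a gap occurs is an abnormal extremal.}
\end{equation}
For the impulsive extension, \eqref{warga} was proved in \cite{MRV}, and under state constraints in \cite{FM}. Motta, Palladino and Rampazzo added conditions on iterated Lie brackets, first for the uniform distance between trajectories \cite{MPR22} and then for the $L^1$-distance between controls \cite{MPR}. They treat gaps at strict-sense minimizers in \cite{MPRb}. As they point out in \cite{MPR}, normality is far from necessary for the absence of a gap. Other known criteria concern the data, such as the absence of drift or controllability near the target \cite{AMR,MRV}.

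None of these results describes what a control with a gap looks like. A generalized control can differ from an ordinary one in three ways:
\begin{itemize}
\item[i)] it can have jumps;
\item[ii)] it can have a Cantor part, that is, move continuously during a null set of times;
\item[iii)] if no energy bound is imposed, it can have unbounded variation (see \cite{MS}).
\end{itemize}
We ask which of these features can be responsible for a gap. One might expect a wilder control to be harder to replace by an ordinary one. The main goal of this article is to show that, for real-analytic systems, irregularity works in the opposite direction. Throughout, controls range over all of $\R^m$ and there are no state constraints.

Theorem \ref{TC} concerns processes of bounded variation, with the energy bound and the $L^1$-distance of \cite{MPR}. If the system is analytic and has one input, a process with a Cantor part never has a gap, even if it also has jumps. With several inputs the same is true unless the process is strictly singular (Definition \ref{Dmult}). Thus, for analytic single-input systems and analytic fully actuated mechanical systems, \emph{every gap requires a jump}. For these systems, either the original problem has a minimizer, or no extended minimizer has a Cantor part (Corollary \ref{CJ}).

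Theorems \ref{TW} and \ref{TI} concern unbounded variation, without an energy bound. We let the control be a geometric rough path. Theorem \ref{TW} extends \eqref{warga}, with the vanishing of the brackets of the controlled fields, to this setting for smooth systems. Theorem \ref{TI} shows that, for analytic systems, irregularity on a single closed set already excludes a gap. Neither Theorem \ref{TI} nor Theorem \ref{TC} assumes a rank condition or any regularity of the target.

The closest earlier results come from two directions. Sussmann \cite{Su86} proved that, for analytic systems, reachable points can be reached by controls that are analytic on an open dense set. This gives no information on the remaining nowhere dense set, which could carry a Cantor part. In stochastic analysis, the deterministic Norris lemmas of Hairer and Pillai \cite{HP} and of Friz and Shekhar \cite{FS} show that a driver which is rough \emph{throughout an interval} is a regular point of the endpoint map, under H\"ormander's condition. For such drivers and systems, Theorem \ref{TI} is essentially a consequence of their work; see also \cite{BAL} for the link between regular controls and positive densities. For systems without drift, Boutaib \cite{Bo} proved that rough controls reach no new points.

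The new ingredient is a unique continuation property, Lemma \ref{Luc}, which needs irregularity only on a closed set. That set may be nowhere dense, and the control may be monotone. Here analyticity cannot be replaced by H\"ormander's condition (Example \ref{Ex1}). A second ingredient handles a saturated energy bound: an extremal with a nonzero energy multiplier is a trajectory of a \emph{single-input} system on the cotangent bundle, and the replacement can be carried out there.

\subsection{Notations}

Let $\M$ be a real-analytic manifold, $\check x\in\M$, and let $f,g_1,\dots,g_m$ be $C^\infty$ vector fields on $\M$. We are given a target $\cS\subseteq[0,+\infty[\times\M$, a continuous cost $\Psi:\R\times\M\to\R$, and an energy bound $K\in\,]0,+\infty]$. The \emph{original problem} is to minimize $\Psi(T,x(T))$ over $T>0$ and $u\in L^1([0,T],\R^m)$, subject to
\begin{equation}\label{orig}
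\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\quad x(0)=\check x,\quad (T,x(T))\in\cS,\quad \int_0^T|u|\,dt\le K .
\end{equation}
Here $|\cdot|$ is the Euclidean norm.

An \emph{extended process} $z=(S,w^0,w,y^0,y,\beta)$ consists of $S>0$, a measurable control $(w^0,w):[0,S]\to[0,+\infty[\times\R^m$ with $w^0+|w|=1$, and a solution on $[0,S]$ of
\begin{equation}\label{ext}
\dot y^0=w^0,\quad \dot y=f(y)w^0+\sum_{i=1}^m g_i(y)w^i,\quad \dot\beta=|w|,
\end{equation}
starting from $(0,\check x,0)$. Its \emph{endpoint} is $(y^0,y)(S)$. It is \emph{feasible} if the endpoint lies in $\cS$ and $\beta(S)\le K$, and its cost is the value of $\Psi$ at the endpoint. It is a \emph{strict-sense} process if $w^0>0$ a.e. Such processes are the reparameterizations of those of the original system, with $u=w/w^0$. As in \cite{MPR}, we set
\[
\dd(z_1,z_2):=|S_1-S_2|+\|(w_1^0,w_1)-(w_2^0,w_2)\|_{L^1[0,S_1\wedge S_2]} .
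\]

\begin{definition}\label{Dgap}
There is a \emph{local infimum gap} at a feasible extended process $\bar z$ if, for some $r>0$, the cost of $\bar z$ is smaller than the infimum of the costs of the feasible strict-sense processes $z$ with $\dd(z,\bar z)<r$.
\end{definition}

A \emph{jump} of $z$ is a maximal nondegenerate interval on which $y^0$ is constant. Let $Z$ be the set of all $s$ that lie in no jump and satisfy $w^0(s)=0$. We say that $z$ \emph{has a Cantor part} if $Z$ has positive measure. Equivalently, the energy spent up to time $t$, as a function of $t$, has a nonzero singular continuous part. A process with no jump and no Cantor part is a strict-sense process.

\section{Some preliminaries}

\subsection{Rough drivers}

Fix $q\ge1$. A \emph{geometric $q$-rough path} $\bU$ over $\R^l$ is a limit, in the $q$-variation metric $\rho_q$, of smooth paths together with their iterated integrals of order at most $q$. We write $U$ for the underlying path in $\R^l$ and $\omega(r,s)$ for the homogeneous $q$-variation norm of $\bU$ on $[r,s]$. Lipschitz paths are identified with their canonical lifts.

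A \emph{driver} is a pair $(\tau,\bU)$ on $[0,S]$, with $\tau$ Lipschitz and nondecreasing. Given smooth fields $X_0,\dots,X_l$ on a manifold $\N$, consider
\begin{equation}\label{rde}
d\zeta=X_0(\zeta)\,d\tau+\sum_{i=1}^l X_i(\zeta)\,d\bU^i .
\end{equation}
We use the following standard facts \cite[Chapters 9--12]{FV}. They pass to manifolds by embedding $\N$ in a Euclidean space and cutting off the fields.
\begin{itemize}
\item[(R1)] Solutions exist locally and are unique, both forward and backward. For Lipschitz $\bU$ they are Carath\'eodory solutions. If a solution exists on $[0,S]$, so do those with nearby data, and they depend continuously, in the uniform norm, on the initial point, on $\dot\tau\in L^1$ and on $\bU$. The translation $\bU+\int b$ by the primitive of $b\in L^1$ is well defined and continuous in $(\bU,b)$.
\item[(R2)] For every smooth function $\psi$ there is $C>0$ such that, for $r<s$,
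\[
\Big|\psi(\zeta(s))-\psi(\zeta(r))-\sum_{i=1}^l X_i\psi(\zeta(r))\big(U^i(s)-U^i(r)\big)\Big|\le C\big(\tau(s)-\tau(r)+\omega(r,s)^2\big).
\]
\item[(R3)] Let $J(s):T_{\zeta(s)}\N\to T_{\zeta(S)}\N$ be the linearized flow. Translate the driver by $\sum_j\theta_j\int b_j$, for finitely many $b_j\in L^\infty([0,S],\R^{1+l})$. Then $\zeta(S)$ is a $C^1$ function of $\theta$ and $\zeta(0)$. Its derivative in $\theta_j$ at $\theta=0$ is $\Lambda b_j$, where
\[
\Lambda b:=\int_0^S\sum_{i=0}^l b^i(s)\,J(s)X_i(\zeta(s))\,ds .
\]
\end{itemize}
An \emph{adjoint arc} is a path of covectors $P(s)=P(S)\circ J(s)$. We set $H_i:=P\cdot X_i$, regarded either as a function on $T^*\N$ or as a function of $s$. The pair $(\zeta,P)$ solves \eqref{rde} on $T^*\N$, with $X_i$ replaced by the Hamiltonian field $\vec H_i$. For every vector field $Y$,
\begin{equation}\label{poisson}
\vec H_i(P\cdot Y)=P\cdot[X_i,Y].
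\end{equation}

\subsection{Orbits of analytic vector fields}

Let $\N$ and $X_0,\dots,X_l$ be analytic. The \emph{orbit} of a point is the set obtained from it by composing the flows of the $X_i$, for times of either sign. By Nagano's theorem \cite{Na}, each orbit $\cO$ is an immersed analytic submanifold, whose tangent spaces are spanned by the $X_i$ and their iterated brackets. We need two consequences.
\begin{itemize}
\item[(O1)] A solution $\zeta$ of \eqref{rde} stays in one orbit, and solves \eqref{rde} on that manifold. Indeed, near any $s_0$ we can solve \eqref{rde} on the orbit of $\zeta(s_0)$, and by uniqueness this solution is $\zeta$.
\item[(O2)] Let $\psi$ be analytic. If $\psi$ and all the functions $X_{i_1}\cdots X_{i_k}\psi$ vanish at a point, then $\psi=0$ on its orbit. Indeed, by Taylor expansion along integral curves, the set of such points is invariant under every flow.
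\end{itemize}

\subsection{QDQ approximating cones}

We refer to \cite{PR,MPR} for the definition of a QDQ approximating cone $\K$ to a set $\mathcal E$ at a point $\bar e\in\mathcal E$. Only the following property, read in a chart centered at $\bar e$, is needed. One has $\K=L\Gamma$, with $L$ linear and $\Gamma$ a convex cone in a Euclidean space, and for all small $\delta>0$ there are continuous maps
\begin{equation}\label{qdq}
\gamma_\delta:\{\xi\in\Gamma:|\xi|<\delta\}\to\mathcal E,\qquad \sup_\xi|\gamma_\delta(\xi)-L\xi|=o(\delta).
\end{equation}
The polar cone is denoted by $\K^\perp$. For $\mathcal E=\{\bar e\}$ one can take $\K=\{0\}$.

\section{Main results}

We call \emph{space-time system} the system on $\R\times\M$ with fields $X_0=\partial_t+f$ and $X_i=g_i$, $i=1,\dots,m$. Its adjoint arcs have the form $(p_0,p(\cdot))$ with $p_0$ constant. We say that the system is \emph{analytic} if $f,g_1,\dots,g_m$ are real-analytic.

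\subsection{Controls of unbounded variation}

In this subsection $K=+\infty$. A \emph{rough process} is a driver $(y^0,\bU)$ with $y^0(0)=0$, together with a solution $(y^0,y)$ of the space-time system on $[0,S]$ starting from $(0,\check x)$. It is a \emph{strict-sense} process if $\bU$ is Lipschitz and $\dot y^0>0$ a.e. Endpoint, feasibility and cost are defined as before. Local gaps are defined as in Definition \ref{Dgap}, using processes on the same interval $[0,S]$ and the distance
\[
\dd_q(z_1,z_2):=\|\dot y_1^0-\dot y_2^0\|_{L^1}+\rho_q(\bU_1,\bU_2).
\]
For $q=1$ this is an $L^1$-distance between controls.

\begin{theo}[Gap and higher-order abnormality in $q$-variation]\label{TW}
Let $K=+\infty$ and $q\ge1$. Suppose that there is a local infimum gap at a feasible rough process $\bar z$. Then, for every QDQ approximating cone $\K$ to $\cS$ at its endpoint, there is a nonzero adjoint arc $(p_0,p)$ such that:
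\begin{itemize}
\item[\rm(i)] $(p_0,p(S))\in-\K^\perp$;
\item[\rm(ii)] $p_0+p\cdot f(\bar y)\le0$ on $[0,S]$, with equality a.e. on $\{\dot{\bar y}^0>0\}$;
\item[\rm(iii)] $p\cdot B(\bar y)=0$ on $[0,S]$ whenever $B$ is one of $g_1,\dots,g_m$ or an iterated bracket of these fields.
\end{itemize}
\end{theo}

We now state a no-gap condition that involves the driver alone.

\begin{definition}\label{Dirr}
Let $(\tau,\bU)$ be a driver over $\R^l$. A set $A\subseteq[0,S]$ is \emph{tame} if $\tau$ is constant on $A$, or if there is $C>0$ such that:
\begin{itemize}
\item for $l=1$: \ $|U(s)-U(r)|\le C(\tau(s)-\tau(r))$ for all $r<s$ in $A$;
\item for $l\ge2$: \ for some continuous $\xi:A\to\R^l\setminus\{0\}$ and all $r<s$ in $A$,
\[
|\xi(r)\cdot(U(s)-U(r))|\le C\big(\tau(s)-\tau(r)+\omega(r,s)^2\big).
\]
\end{itemize}
A nonempty closed set $E\subseteq[0,S]$ is \emph{irregular} if no nonempty relatively open subset of $E$ is tame.
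\end{definition}

\begin{remark}
Let $\tau(s)=s$. If $\bU$ is truly rough in the sense of \cite{FS} at a dense set of times of an interval, then that interval is irregular. This covers almost every Brownian path. The definition asks much less: the middle-thirds Cantor set is irregular for the Cantor function.
\end{remark}

\begin{theo}[Irregularity and no-gap]\label{TI}
Let the system be analytic and $K=+\infty$. Let $\bar z$ be a rough process whose driver has an irregular set. Then, for every $r>0$, there is a strict-sense process $z$ with bounded control $u$, with the same endpoint as $\bar z$, and with $\dd_q(z,\bar z)<r$. In particular there is no local infimum gap at $\bar z$, for any target and cost.
\end{theo}

\begin{cor}\label{CS}
Let the system be analytic and $K=+\infty$. If there is a local infimum gap at a rough process, then $[0,S]$ is a countable union of closed tame sets. If $m=1$, the curve $s\mapsto(y^0(s),U(s))$ is therefore contained in countably many vertical lines and graphs of Lipschitz functions of time.
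\end{cor}

\subsection{Controls of bounded variation}

We return to extended processes and to an arbitrary $K\in\,]0,+\infty]$. The energy bound may be saturated.

\begin{definition}\label{Dmult}
A \emph{multiplier} of an extended process is a nonzero triple $(p_0,p,\pi)$, where $(p_0,p)$ is an adjoint arc and $\pi\le0$ is a constant, such that, with $h_i:=p\cdot g_i(y)$ and $h:=(h_1,\dots,h_m)$,
\begin{equation}\label{mult}
p_0+p\cdot f(y)\le0,\quad |h|\le-\pi,\quad (p_0+p\cdot f(y))\,w^0=0,\quad h\cdot w=-\pi|w|\quad\text{a.e.}
\end{equation}
The process is \emph{strictly singular} if it has multipliers and all of them have $\pi=0$.
\end{definition}

These are the first-order conditions of \cite[Definition 3.1]{MPR} without transversality, so they do not depend on $\cS$, $\Psi$ or $K$.

\begin{theo}[Cantor parts and no-gap]\label{TC}
Let the system be analytic, and let $\bar z$ be an extended process with a Cantor part. Assume that $m=1$, or that $\bar z$ is not strictly singular. Then, for every $r>0$, there is a strict-sense process $z$ with bounded control $u$ such that
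\[
\dd(z,\bar z)<r,\qquad (y^0,y)(S)=(\bar y^0,\bar y)(\bar S),\qquad \beta(S)\le\bar\beta(\bar S).
\]
In particular there is no local infimum gap at $\bar z$, for any target, cost and energy bound.
\end{theo}

\begin{cor}[A gap requires a jump]\label{CJ}
Let the system be analytic. Assume that $m=1$, or that the $g_i$ commute and the vectors $g_i,[f,g_i]$, $i=1,\dots,m$, span every tangent space. Then:
\begin{itemize}
\item[\rm(i)] an extended process at which there is a local infimum gap has at least one jump and no Cantor part;
\item[\rm(ii)] either the original problem has a minimizer that also solves the extended problem, or every extended minimizer has at least one jump and no Cantor part.
\end{itemize}
\end{cor}

\begin{remark}
The second assumption holds for $\ddot x=a(x,\dot x)+u$ with $a$ analytic, for instance for a spacecraft in a Newtonian field. Since Theorem \ref{TC} does not increase the energy, Corollary \ref{CJ} also holds for costs $\Psi(t,x,\beta)$ that are nondecreasing in $\beta$. This includes minimum fuel problems.
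\end{remark}

\begin{remark}
The process in Theorem \ref{TC} may be abnormal. For example, let $\dot x=u$, $\check x=0$, $\cS=\{(1,1)\}$, $K=1$, and let $x$ be the Cantor function. The proof shows that normality is recovered for an auxiliary system, restricted to one of its orbits.
\end{remark}

\section{Proofs of the main results}

\subsection{Exact approximation}

We begin with a set-separation lemma in the style of \cite{W,PR}. Let $X_0,\dots,X_l$ be smooth fields on $\N$, and fix an initial point. Let $\bQ\subseteq[0,+\infty[\times\R^l$ be a closed convex cone containing $\mathbf e_0:=(1,0,\dots,0)$. Let $\bV$ be a geometric $q$-rough path over $\R^l$, and let $V_k\to\bV$ be Lipschitz paths. If $\bV=0$ we take $V_k=0$.

For $a\in\mathcal A:=L^\infty([0,S],\bQ)$, let $e(a)$ be the final point of the solution of \eqref{rde} with driver
\[
\Big(\int a^0,\ \bV+\int(a^1,\dots,a^l)\Big).
\]
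Define $e_k(a)$ in the same way, with $V_k$ in place of $\bV$. Fix $\bar a\in\mathcal A$ whose solution $\bar\zeta$ exists on $[0,S]$. An adjoint arc along $\bar\zeta$ is \emph{supporting} if, for a.e. $s$,
\begin{equation}\label{supp}
\sum_{i=0}^lH_i(s)\,\alpha^i\le0\quad\text{for all }\alpha\in\bQ,\qquad \sum_{i=0}^lH_i(s)\,\bar a^i(s)=0 .
\end{equation}

\begin{lemma}\label{Lopen}
Let $\K$ be a QDQ approximating cone to $\mathcal E\subseteq\N$ at $e(\bar a)$. Assume that no nonzero supporting arc satisfies $P(S)\in-\K^\perp$. Then, for every $\eps>0$, there are $k>1/\eps$ and $a\in\mathcal A$ with
\[
\|a-\bar a\|_{L^1}<\eps,\qquad \operatorname{ess\,inf}a^0>0,\qquad e_k(a)\in\mathcal E .
\]
If $\bQ=[0,+\infty[\times\R^l$, the assumption is needed only for arcs that also annihilate, along $\bar\zeta$, all iterated brackets of $X_1,\dots,X_l$.
\end{lemma}

\begin{proof}
Work in a chart centered at $e(\bar a)$, and let $N=\dim\N$. The set
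\[
D:=\{\Lambda(a-\bar a)-L\xi:\ a\in\mathcal A,\ \xi\in\Gamma\}
\]
is convex and contains $0$. If $0$ is not an interior point, some covector $P(S)\ne0$ is nonpositive on $D$. Taking $a=\bar a$ gives $P(S)\in-\K^\perp$. Taking $\xi=0$ and $a=\bar a+\alpha\mathbf 1_A$ or $a=\bar a-\bar a\mathbf 1_A$, for measurable sets $A$, gives \eqref{supp}. This is excluded, so $0$ is an interior point.

Hence, for some $\kappa>0$, each of the $2N$ vectors $\pm\kappa\mathbf e_j$ can be written as $\Lambda(a_j^\pm-\bar a)-L\xi_j^\pm$. For small $v\in\R^N$, with positive and negative parts $v_j^\pm$, put
\[
a(v):=\bar a+\frac1\kappa\sum_{j,\pm}v_j^\pm(a_j^\pm-\bar a)\in\mathcal A,\qquad \xi(v):=\frac1\kappa\sum_{j,\pm}v_j^\pm\xi_j^\pm\in\Gamma .
\]
By (R3), $e(a(v))-L\xi(v)=v+o(|v|)$. Choose $C$ with $|\xi(v)|<C\rho$ for $|v|\le\rho$. By \eqref{qdq}, if $\rho$ is small,
\[
|e(a(v))-\gamma_{C\rho}(\xi(v))-v|\le\rho/2\qquad\text{for }|v|\le\rho .
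\]
By (R1) and compactness, $e_k(a(v)+\mathbf e_0/k)\to e(a(v))$ uniformly on this ball. So, for large $k$, the continuous map
\[
F(v):=e_k(a(v)+\mathbf e_0/k)-\gamma_{C\rho}(\xi(v))
\]
satisfies $|F(v)-v|\le\rho$. Brouwer's theorem, applied to $v\mapsto v-F(v)$, gives a zero of $F$. Taking $\rho$ small and then $k$ large proves the first assertion.

For the second, let $W$ be the span of the vectors $J(s)B(\bar\zeta(s))$, where $s\in[0,S]$ and $B$ is an iterated bracket of $X_1,\dots,X_l$. By continuity, $W$ has a basis $J(s_j)B_j(\bar\zeta(s_j))$ with distinct $s_j\in\,]0,S[$. A covector that is nonpositive on $D+W$ annihilates $W$, so now $0$ is interior to $D+W$. As above, we obtain $a(v)$, $\xi(v)$ and continuous functions $c_j(v)=O(|v|)$ such that
\[
\Lambda(a(v)-\bar a)+\sum_jc_j(v)\,J(s_j)B_j(\bar\zeta(s_j))-L\xi(v)=v .
\]
Let $r_j$ be the length of $B_j$. The classical commutator of flows provides piecewise constant controls $b_{j,c}:[0,1]\to\R^l$, continuous in $c\in\R$ for the $L^1$-norm and of size $O(|c|^{1/r_j})$, with the following property. The time-one map of $\dot\zeta=\sum_{i\ge1}b^i_{j,c}X_i(\zeta)$ is $\zeta+cB_j(\zeta)+o(c)$, locally uniformly in $\zeta$.

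Modify $e$ and $e_k$ by applying these maps, with $c=c_j(v)$, at the instants $s_j$. The expansion and the uniform convergence used above remain valid. Fix $\rho$ and then $k$ so that the modified $F$ satisfies $|F(v)-v|\le3\rho/4$. The driver is now Lipschitz. Adding the control $\eta^{-1}b_{j,c_j(v)}((s-s_j)/\eta)$ on $[s_j,s_j+\eta]$ therefore reproduces the inserted maps, with an error that tends to $0$ as $\eta\to0$, uniformly in $v$. The added controls have $L^1$-norm $O(\rho^{1/r_j})$. For small $\eta$, Brouwer's theorem applies as before.
\end{proof}

\subsection{Three technical lemmas}

The first lemma is the core of the paper. Its first step is the argument of the deterministic Norris lemma \cite{FS,HP}. On an interval one would next recover the drift term by subtraction, but this is not possible on a nowhere dense set. We use instead the ascending chain condition for ideals, a familiar device for analytic systems (cf. \cite{Su79}).

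\begin{lemma}[Unique continuation]\label{Luc}
Let $X_0,\dots,X_l$ be analytic on $\N$, let $\zeta$ solve \eqref{rde}, and let $E$ be an irregular set for the driver. If an analytic function $\psi:\N\to\R$ vanishes on $\zeta(E)$, then it vanishes on the whole orbit containing $\zeta$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of analytic functions on $\N$ that vanish on $\zeta(E)$. By (O2), it suffices to show that $X_i\mathcal I\subseteq\mathcal I$ for $i=0,\dots,l$. Let $\psi\in\mathcal I$ and $s_0\in E$.

\emph{Step 1: the controlled fields.} Suppose that $X_i\psi(\zeta(s_0))\ne0$ for some $i\ge1$. If $l\ge2$, the function $\xi(r):=(X_1\psi,\dots,X_l\psi)(\zeta(r))$ is continuous and does not vanish near $s_0$. By (R2), a neighborhood of $s_0$ in $E$ is tame, a contradiction.

If $l=1$, then $X_1(\zeta(s_0))\neq0$, and we choose coordinates in which $X_1=\partial_1$. For $r<s$ near $s_0$,
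\[
\zeta(s)-\zeta(r)=(U(s)-U(r))\,\mathbf e_1+\int_r^sX_0(\zeta)\,d\tau .
\]
If moreover $r,s\in E$, it follows that
\[
0=\psi\big(\zeta(r)+(U(s)-U(r))\mathbf e_1\big)-\psi(\zeta(r))+O\big(\tau(s)-\tau(r)\big).
\]
Since $\partial_1\psi(\zeta(s_0))\ne0$, we get $|U(s)-U(r)|\le C(\tau(s)-\tau(r))$. Again a neighborhood of $s_0$ in $E$ is tame. Thus $X_i\mathcal I\subseteq\mathcal I$ for all $i\ge1$.

\emph{Step 2: the drift.} Consider the family consisting of $\psi$ and all $X_{i_1}\cdots X_{i_k}\psi$ with $i_1,\dots,i_k\ge1$. By Step 1 it is contained in $\mathcal I$. The ring of analytic germs at $\zeta(s_0)$ is Noetherian. So the ideal generated by this family is generated by finitely many of its members, and we may include $\psi$ among them. Arrange them in a column vector $\Phi$. The entries of $X_i\Phi$, for $i\ge1$, belong to the family. Hence, near $\zeta(s_0)$, there are analytic matrices $A_i$ such that
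\[
X_i\Phi=A_i\Phi,\qquad i=1,\dots,l .
\]
For $s$ near $s_0$, let the matrix $M(s)$ solve, jointly with $\zeta$,
\[
dM=-M\sum_{i=1}^lA_i(\zeta)\,d\bU^i,\qquad M(s_0)=\mathrm{Id}.
\]
Then
\begin{equation}\label{duh}
M(s)\Phi(\zeta(s))-M(r)\Phi(\zeta(r))=\int_r^sM\,(X_0\Phi)(\zeta)\,d\tau .
\end{equation}
For Lipschitz $\bU$ this is the product rule, and the general case follows by (R1).

The left-hand side of \eqref{duh} vanishes for $r,s\in E$. Since $\tau$ is not constant on any neighborhood of $s_0$ in $E$, there are $r_k<s_k$ in $E$, both tending to $s_0$, with $\tau(s_k)>\tau(r_k)$. Divide \eqref{duh} by $\tau(s_k)-\tau(r_k)$ and let $k\to\infty$. As $d\tau\ge0$ and the integrand is continuous, we obtain $X_0\Phi(\zeta(s_0))=0$. In particular $X_0\psi(\zeta(s_0))=0$.
\end{proof}

\begin{lemma}\label{Lcov}
In the setting of Lemma \ref{Luc}, regard $\zeta$ as a solution on its orbit $\cO$, and let $P$ be an adjoint arc on $\cO$. If $H_0\dot\tau=0$ a.e. and $H_1=\dots=H_l=0$ on $E$, then $P=0$.
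\end{lemma}

\begin{proof}
Every neighborhood of a point of $E$ meets $\{\dot\tau>0\}$ in a set of positive measure. By continuity, $H_0=0$ on $E$ too. Apply Lemma \ref{Luc} to the solution $(\zeta,P)$ on $T^*\cO$ and to the fields $\vec H_0,\dots,\vec H_l$. Each $H_i$ vanishes on the orbit containing $(\zeta,P)$, and hence so do its repeated derivatives along these fields. By \eqref{poisson}, $P(s)$ annihilates $X_0,\dots,X_l$ and all their iterated brackets. These span $T_{\zeta(s)}\cO$.
\end{proof}

\begin{lemma}\label{Lcantor}
Let an extended process have a Cantor part. Let $E$ be the set of points all of whose neighborhoods meet $Z$ in a set of positive measure. If $U$ is a scalar Lipschitz function with $|\dot U|=1$ a.e. on $Z$, then $E$ is irregular for the driver $(y^0,U)$.
\end{lemma}

\begin{proof}
The set $E$ is closed and contains almost every point of $Z$. If $A\subseteq E$ is nonempty and relatively open, then $A\cap Z$ has positive measure. A level set of $y^0$ is a point or a jump, so it meets $Z$ in at most one point. Hence $y^0$ is not constant on $A$.

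Moreover, there is an accumulation point $r\in A\cap Z$ of $A$ at which $\dot y^0(r)=0$ and $|\dot U(r)|=1$. No inequality $|U(s)-U(r)|\le C|y^0(s)-y^0(r)|$ can then hold for all $s\in A$. So $A$ is not tame.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{TW}]
Apply Lemma \ref{Lopen} to the space-time system, with
\begin{equation}\label{choice}
\bQ=[0,+\infty[\times\R^m,\qquad \bV=\bar\bU,\qquad \bar a=(\dot{\bar y}^0,0),
\end{equation}
and $\mathcal E=\cS$. Condition \eqref{supp} says that (ii) holds and that $p\cdot g_i(\bar y)=0$ for all $i$. If no nonzero arc satisfies (i)--(iii), the lemma yields feasible strict-sense processes. By (R1) they converge to $\bar z$ in $\dd_q$, and their costs converge to that of $\bar z$. So there is no gap.
\end{proof}

From now on the system is analytic, and $\cO\subseteq\R\times\M$ denotes the orbit of the space-time system through $(0,\check x)$.

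\begin{proof}[Proof of Theorem \ref{TI}]
By (O1), $\bar z$ is a solution on $\cO$. Make the choice \eqref{choice} with $\N=\cO$. A supporting arc satisfies $H_0\dot{\bar y}^0=0$ a.e. and $H_1=\dots=H_m=0$, so it vanishes by Lemma \ref{Lcov}. Now apply Lemma \ref{Lopen}, with $\mathcal E$ consisting of the endpoint of $\bar z$. In the resulting processes $\dot U$ is bounded and $\dot y^0$ is bounded away from $0$. Hence $u=\dot U/\dot y^0$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CS}]
Let $G$ be the union of the relatively open intervals of $[0,S]$ that are countable unions of closed tame sets. By the Lindel\"of property, $G$ is itself such a union. Suppose that $E:=[0,S]\setminus G$ is nonempty. By Theorem \ref{TI} it is not irregular, so $E\cap I$ is nonempty and tame for some relatively open interval $I$. Subsets of tame sets are tame, and both $E\cap I$ and $G\cap I$ are then countable unions of closed tame sets. Thus $I\subseteq G$, a contradiction. The last assertion follows because a Lipschitz function on a subset of $\R$ extends to $\R$.
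\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
Let $E$ be the set given by Lemma \ref{Lcantor} for $\bar z$.

\emph{Step 1: reparameterization.} It suffices to find bounded controls $\mathbf w_k=(w_k^0,w_k)$ on $[0,\bar S]$, not necessarily satisfying $w^0_k+|w_k|=1$, such that
\begin{equation}\label{goal}
\mathbf w_k\to\bar{\mathbf w}:=(\bar w^0,\bar w)\ \text{ in }L^1,\qquad \operatorname{ess\,inf}w_k^0>0,\qquad\int_0^{\bar S}|w_k|\,ds\le\bar\beta(\bar S),
\end{equation}
and such that the corresponding solutions of \eqref{ext} have the same endpoint as $\bar z$. This reduction is essentially \cite[Lemma 4.3]{MPR}; we include a short argument.

Put $\sigma_k(s):=\int_0^s(w_k^0+|w_k|)$, so that $\dot\sigma_k\to1$ in $L^1$. The relation $(\mathbf w_k^c\circ\sigma_k)\,\dot\sigma_k=\mathbf w_k$ defines the control of a strict-sense process $z_k$ on $[0,\sigma_k(\bar S)]$, with the same endpoint and energy as $\mathbf w_k$. For every continuous $\phi:\R\to\R^{1+m}$,
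\[
\int_0^{\sigma_k(\bar S)}|\mathbf w^c_k-\phi|\,ds=\int_0^{\bar S}|\mathbf w_k-(\phi\circ\sigma_k)\dot\sigma_k|\,ds\longrightarrow\|\bar{\mathbf w}-\phi\|_{L^1[0,\bar S]} .
\]
Hence $\limsup_k\dd(z_k,\bar z)\le2\|\bar{\mathbf w}-\phi\|_{L^1[0,\bar S]}$, which can be made arbitrarily small.

\emph{Step 2: the case where some multiplier has $\pi<0$.} Normalize it so that $\pi=-1$. By \eqref{mult}, for a.e. $s$ with $\bar w(s)\ne0$ we have $h=\bar w/|\bar w|$. In particular,
\begin{equation}\label{feedback}
\bar w=|\bar w|\,h\ \text{ a.e.},\qquad |h|=1\ \text{ on }E .
\end{equation}
The second identity holds a.e. on $Z$, and extends to $E$ by continuity.

Regard $h_0:=p\cdot f$ and $h_1,\dots,h_m$ as analytic functions on $T^*\M$. On $\R\times T^*\M\times\R$, with coordinates $(t,y,p,\beta)$, define the analytic fields
\[
Y_0:=\partial_t+\vec h_0,\qquad Y_1:=\partial_\beta+\sum_{i=1}^mh_i\,\vec h_i .
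\]
By \eqref{feedback}, the curve $\bar\zeta:=(\bar y^0,\bar y,p,\bar\beta)$ solves the single-input system
\begin{equation}\label{scalar}
\dot\zeta=a^0\,Y_0(\zeta)+a^1\,Y_1(\zeta)
\end{equation}
with control $\bar a=(\bar w^0,|\bar w|)$. Its driver is $(\bar y^0,\bar\beta)$, for which $E$ is irregular by Lemma \ref{Lcantor}. Let $\cO'$ be the orbit of $Y_0,Y_1$ containing $\bar\zeta$. Lemma \ref{Luc}, applied to $\psi=|h|^2-1$, gives
\begin{equation}\label{unit}
|h|=1\quad\text{on all of }\cO' .
\end{equation}

Now consider \eqref{scalar} on $\cO'$, with $\bQ=[0,+\infty[^2$ and $\bV=0$. A supporting arc $P$ satisfies $(P\cdot Y_0)\bar w^0=0$ and $(P\cdot Y_1)|\bar w|=0$ a.e. Since $|\bar w|=1$ a.e. on $Z$, the function $P\cdot Y_1$ vanishes on $E$. By Lemma \ref{Lcov}, $P=0$.

Lemma \ref{Lopen}, with $\mathcal E=\{\bar\zeta(\bar S)\}$, then provides bounded nonnegative controls $a_k\to\bar a$ in $L^1$, with $\operatorname{ess\,inf}a_k^0>0$. Their trajectories $\zeta_k$ lie in $\cO'$, converge uniformly to $\bar\zeta$, and end at $\bar\zeta(\bar S)$. Set
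\[
w_k^0:=a_k^0,\qquad w_k:=a_k^1\,h(\zeta_k).
\]
The $(t,y)$-component of $\zeta_k$ solves \eqref{ext} with this control, and it has the required endpoint. By \eqref{unit}, $\int|w_k|=\int a_k^1=\bar\beta(\bar S)$. By \eqref{feedback}, $w_k\to\bar w$ in $L^1$. This proves \eqref{goal}.

\emph{Step 3: the case where no multiplier has $\pi<0$.} On $\N=\cO\times\R$ consider the fields $X_0,\dots,X_m$ of the space-time system, together with $X_{m+1}:=\partial_\beta$. Take $\bV=0$ and
\[
\bQ=\{(w^0,w,b):\ w^0\ge0,\ b\ge|w|\},\qquad\bar a=(\bar w^0,\bar w,|\bar w|).
\]
Suppose that there is a nonzero supporting arc $(P,\pi)$, where $P$ is an adjoint arc on $\cO$ and $\pi$ is constant. Extend $P(\bar S)$ linearly to the tangent space of $\R\times\M$, and transport it by the linearized flow. The resulting arc $(p_0,p)$ restricts to $P$ at all times, and \eqref{supp} becomes \eqref{mult}. So $(p_0,p,\pi)$ is a multiplier.

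It follows that $\pi=0$ and that $\bar z$ is strictly singular. By hypothesis, $m=1$. Then \eqref{mult} gives $H_1\equiv0$ and $H_0\bar w^0=0$ a.e. By Lemma \ref{Lcantor}, $E$ is irregular for the driver $(\bar y^0,\int\bar w)$. Lemma \ref{Lcov} yields $P=0$, a contradiction.

Thus Lemma \ref{Lopen} applies, with $\mathcal E=\{e(\bar a)\}$. It gives controls $(w_k^0,w_k,b_k)\to\bar a$ in $L^1$, with $\operatorname{ess\,inf}w^0_k>0$, with the required endpoint, and with $\int|w_k|\le\int b_k=\bar\beta(\bar S)$. This is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CJ}]
Under the second assumption, a process with a Cantor part is not strictly singular. Indeed, $w^0>0$ on a set of positive measure. A multiplier with $\pi=0$ would satisfy $h\equiv0$, and hence $0=\dot h_i=w^0\,p\cdot[f,g_i]$ a.e. Then $p$ would vanish at some time, and so identically. By \eqref{mult} also $p_0=0$, which is impossible.

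Under either assumption, therefore, Theorem \ref{TC} applies to every process with a Cantor part. A process with no Cantor part and no jump is already a strict-sense process. In both cases a feasible process can be replaced by an arbitrarily close feasible strict-sense process with the same cost. This gives (i) and (ii).
\end{proof}

\section{Sharpness of the hypotheses}

In each example we exhibit a process without jumps, starting from $\check x=0$, whose endpoint is reached by no strict-sense process. Taking this endpoint as the target and $K=+\infty$, there is a local infimum gap for every cost.

\begin{example}[One input, $C^\infty$, bracket generating]\label{Ex1}
Let $C\subset[0,1]$ be compact, nowhere dense and of positive measure. Let $\phi\in C^\infty(\R)$ satisfy $\phi(0)=0$, $\phi(1)=1$ and $\phi'\ge0$, with $\phi'$ vanishing exactly on $C$. Put $\Theta(t,v):=\int_0^v\phi-tv$, and consider
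\[
\dot x_1=u,\qquad\dot x_2=1,\qquad\dot x_3=\Theta(x_2,x_1).
\]
Since $[f,[g,f]]=-\partial_3$, the fields $f,g$ are bracket generating.

The curve $v\mapsto(t,x_1)=(\phi(v),v)$, $v\in[0,1]$, defines an extended process with a Cantor part and no jump. For each $t\in[0,1]$, the point $\phi^{-1}(t)$ is the only minimizer of $\Theta(t,\cdot)$. A strict-sense process with the same endpoint must therefore have $x_1=\phi^{-1}$. But $\phi^{-1}$ is not absolutely continuous, since it maps the null set $\phi(C)$ onto $C$. So analyticity cannot be dropped from Theorems \ref{TI} and \ref{TC}.
\end{example}

\begin{example}[Two inputs, polynomial]\label{Ex2}
Add a drift to the Martinet system:
\[
\dot x_1=u^1,\qquad\dot x_2=u^2,\qquad\dot x_3=x_2^2\,u^1-1,\qquad\dot x_4=x_3^2 .
\]
No strict-sense process has endpoint $(T,x)=(1,0)$. Indeed, $x_4(1)=0$ forces $x_3\equiv0$. Then $x_2^2u^1=1$ a.e., so $u^1>0$ a.e. and $x_1(1)>0$.

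Let $C\subset[0,1]$ be the symmetric Cantor set with ratio $1/16$. Let $c$ be its Cantor function and $\delta(t):=\operatorname{dist}(t,C)$. For each $k\ge0$ there are $2^k$ complementary intervals of length $\frac78\,16^{-k}$, so the cube roots of these lengths are summable. Hence $\delta^{1/3}$ has bounded variation and $A:=\int_0^1\delta^{-2/3}dt<\infty$. Put
\[
x_1(t):=\int_0^t\delta^{-2/3}\,dt'-A\,c(t),\qquad x_2(t):=\delta(t)^{1/3},\qquad x_3=x_4:=0 .
\]
These functions are continuous, have bounded variation, and vanish at $t=0$ and $t=1$. The measure $dc$ is carried by the null set $C$, on which $x_2=0$. Therefore $x_2^2\,dx_1=dt$. Parameterizing by time plus the variation of $(x_1,x_2)$, we obtain an extended process with endpoint $(1,0)$, with a Cantor part and no jump. So, already for $m=2$, strictly singular processes must be excluded in Theorem \ref{TC}.
\end{example}

\begin{example}[One input, polynomial, unbounded variation]\label{Ex3}
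The function $\varphi(t):=t^5\sin(1/t)$ solves
\[
t^4\ddot\varphi-8t^3\dot\varphi+(20t^2+1)\varphi=0 .
\]
Its second derivative is $\ddot\varphi=(20t^3-t)\sin(1/t)-8t^2\cos(1/t)$. On $[0,1]$ this is continuous, has infinite variation, and has finite $q$-variation for every $q>1$. Consider
\[
\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\quad\dot x_4=1,\quad\dot x_5=\big(x_4^4x_1-8x_4^3x_2+(20x_4^2+1)x_3\big)^2 .
\]
The driver $(t,\ddot\varphi(t))$ gives a rough process with $x_3=\varphi$ and $x_5\equiv0$.

For any extended process with the same endpoint, $x_3$ solves the above linear equation on $]0,1]$, with the same value and derivative as $\varphi$ at $t=1$. Hence $x_1=\ddot\varphi$ for a.e. $t$, which is incompatible with bounded variation. So the rough extension can create a gap even with respect to graph completions, and the countable covering in Corollary \ref{CS} cannot be replaced by bounded variation.
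\end{example}

We do not decide whether, for strictly singular processes of analytic systems with $m\ge2$, a Cantor part can always be exchanged for jumps. Nor do we address state constraints, or the existence of minimizers among rough processes.

\begin{thebibliography}{99}

\bibitem{AMR} M.S. Aronna, M. Motta, F. Rampazzo, Infimum gaps for limit solutions, Set-Valued Var. Anal. 23 (2015).

\bibitem{BAL} G. Ben Arous, R. L\'eandre, D\'ecroissance exponentielle du noyau de la chaleur sur la diagonale (II), Probab. Theory Related Fields 90 (1991).

\bibitem{Bo} Y. Boutaib, The accessibility problem for geometric rough differential equations, arXiv:2201.12541.

\bibitem{BR} A. Bressan, F. Rampazzo, On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B 2 (1988).

\bibitem{FS} P.K. Friz, A. Shekhar, Doob--Meyer for rough paths, Bull. Inst. Math. Acad. Sin. (N.S.) 8 (2013).

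\bibitem{FV} P.K. Friz, N.B. Victoir, Multidimensional Stochastic Processes as Rough Paths, Cambridge University Press, 2010.

\bibitem{FM} G. Fusco, M. Motta, No infimum gap and normality in optimal impulsive control under state constraints, Set-Valued Var. Anal. 29 (2021).

\bibitem{HP} M. Hairer, N.S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, Ann. Probab. 41 (2013).

\bibitem{MPR22} M. Motta, M. Palladino, F. Rampazzo, Unbounded control, infimum gaps, and higher order normality, SIAM J. Control Optim. 60 (2022).

\bibitem{MPR} M. Motta, M. Palladino, F. Rampazzo, Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology, arXiv:2603.06427.

\bibitem{MPRb} M. Motta, M. Palladino, F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302.

\bibitem{MRV} M. Motta, F. Rampazzo, R. Vinter, Normality and gap phenomena in optimal unbounded control, ESAIM Control Optim. Calc. Var. 24 (2018) 1645--1673.

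\bibitem{MS} M. Motta, C. Sartori, Unbounded variation and solutions of impulsive control systems, J. Math. Anal. Appl. 457 (2018).

\bibitem{Na} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, J. Math. Soc. Japan 18 (1966).

\bibitem{PR} M. Palladino, F. Rampazzo, A geometrically based criterion to avoid infimum gaps in optimal control, J. Differential Equations 269 (2020).

\bibitem{Su79} H.J. Sussmann, A bang-bang theorem with bounds on the number of switchings, SIAM J. Control Optim. 17 (1979).

\bibitem{Su86} H.J. Sussmann, A weak regularity theorem for real analytic optimal control problems, Rev. Mat. Iberoamericana 2 (1986).

\bibitem{W} J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.

\end{thebibliography}

\end{document}
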